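# Means Are Enough: Optimal Noise for Dependent Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dependent perturbation mechanism (DPM) of Liu, Chakraborty and Mittal calibrates Laplace noise to pairwise dependence coefficients, for databases in which each tuple depends on fewer than $L$ others. Later general mechanisms calibrate to Wasserstein distances. We determine how much noise pairwise information really requires. First, we give pairwise independent tuples on which DPM misses its guarantee and every Laplace mechanism needs scale $\Omega(L/\epsilon)$. Second, we give a mechanism with pure $\epsilon$-dependent differential privacy and error $m/\epsilon+O(L/\sqrt\epsilon)$ for all additive queries of unit sensitivity. Here $m$ is the largest shift in the query's conditional mean, which is a pairwise quantity. The bound holds in every dimension, for every database size, and for overlapping dependence. Finally, we prove lower bounds against all mechanisms: both terms are necessary, the constant $1$ in the first is exact, and general queries require error $\Omega(L/\epsilon)$.**

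## I. Introduction

Differential privacy [1] limits what a query output reveals through one tuple. When tuples are dependent, the output also reveals information about that tuple through its neighbors. If each tuple depends on at most $L-1$ others, a baseline defense is Laplace noise of scale $L\Delta Q/\epsilon$, where $\Delta Q$ is the global sensitivity.

Liu, Chakraborty and Mittal [2] introduced dependent differential privacy (DDP) and sought to improve on this baseline. Their main result, Theorem 9, replaces $L\Delta Q$ by $DS^Q=\max_i\sum_j\rho_{ij}\Delta Q_j$, where each coefficient $\rho_{ij}$ involves only two tuples. The Wasserstein mechanism [3] and its refinements [4], [5] instead use the full conditional distributions of the query. All of these add Laplace noise. Calibration to the conditional *mean* is known when the conditional distributions are translates of each other [6].

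We show that the mean determines the optimal leading term with no assumption on the shape of these distributions, provided that the noise is smoothed. Our contributions are as follows.

- **Inference Attack:** There are $L$ pairwise independent bits with $DS^Q=1$ for which a Laplace-perturbed count is private only at scale $(L-3)/(2\epsilon)$ or more (Theorem 1). Thus [2, Theorem 9] needs a correction, and no recalibration of Laplace noise improves the baseline's worst-case order.

- **Mean Perturbation Mechanism:** For additive queries we achieve $\epsilon$-DDP with error $m/\epsilon+O(L\Delta Q/\sqrt\epsilon)$ (Theorem 3, our main result). For sums and identity queries this is at most $DS^Q/\epsilon+O(L\Delta Q/\sqrt\epsilon)$. The guarantee extends to adaptive queries. On the attack instance, the gain over every Laplace mechanism is of order $\min\{L,1/\sqrt\epsilon\}$.

- **Optimality:** The minimax error for counting is $\Theta(m/\epsilon+L/\sqrt\epsilon)$. For each individual group distribution, placed at unknown positions in the database, the optimal error is $(1+o(1))m/\epsilon$ as $\epsilon\to0$ (Theorems 5 and 6). For general queries the baseline is optimal up to a constant, even under pairwise independence (Theorem 7).

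## II. Preliminaries

### A. Dependent Tuples

A database is a random vector $D=[D_1,\dots,D_n]$ whose tuples take finitely many values. Its distribution $P$ is the *prior*.

**Definition 1.** A graph on $\{1,\dots,n\}$ is a *dependency graph* for $P$ if $D_A$ and $D_B$ are independent whenever $A,B$ are disjoint and no edge joins them. Write $N[i]$ for the set consisting of $i$ and its neighbors. The prior has *dependence size* at most $L$ if it has a dependency graph with $|N[i]|\le L$ for all $i$.

We fix one such graph for each prior. It may be connected. If it is a disjoint union of cliques, we say that the tuples form *independent groups*.

### B. Queries and Sensitivities

A query is *additive* if $Q(D)=\sum_jq_j(D_j)\in\mathbb R^d$. Examples include counts, histograms, sums of gradients and the identity query. Let $\Delta_j=\max_{u,v}\|q_j(u)-q_j(v)\|_1$ and $\Delta Q=\max_j\Delta_j>0$. Once a tuple $i$ is fixed, $\mathbb E_u$ denotes expectation given $D_i=u$. We condition only on values of positive probability.

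**Definition 2.** The *mean sensitivity* and the *neighborhood sensitivity* are
$$m=\max_{i,u,v}\|\mathbb E_uQ-\mathbb E_vQ\|_1,\qquad \Lambda=\max_i\sum_{j\in N[i]}\Delta_j\le L\Delta Q .$$

By linearity, $m$ is determined by the pairwise distributions $P(D_j\mid D_i)$. It is at most the $1$-Wasserstein sensitivity, and hence at most the $\infty$-Wasserstein sensitivity used in [3]. In our mechanisms, $m$ and $\Lambda$ may be any upper bounds valid for all priors under consideration.

The *error* of a mechanism $\mathcal A$ is $\max_{D,k}\mathbb E|\mathcal A(D)_k-Q(D)_k|$, where the expectation is over the mechanism. Laplace noise $Lap(\sigma)$ has error $\sigma$. Throughout, $0<\epsilon\le1$.

### C. The Dependent Perturbation Mechanism

The coefficient $\rho_{ij}$ of [2, Eq. 14] is defined so that $\rho_{ij}\Delta D_j/\sigma$ is the largest log-likelihood ratio of $D_j+Lap(\sigma)$ between two values of $D_i$. Here $\Delta D_j$ is the $\ell_1$ diameter of the range of $D_j$. The coefficient vanishes for independent pairs, and $\rho_{ii}=1$. DPM uses $\sigma=DS^Q/\epsilon$.

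For sums and identity queries,
$$m\le DS^Q+\epsilon\Lambda/8. \tag{1}$$
To see this, take an output far out in the direction of a sign vector $s$. Its likelihood ratio is $\mathbb E_ue^{\langle s,D_j\rangle/\sigma}/\mathbb E_ve^{\langle s,D_j\rangle/\sigma}$. Jensen's inequality and Hoeffding's lemma give $\|\mathbb E_uD_j-\mathbb E_vD_j\|_1\le\rho_{ij}\Delta_j+\Delta_j^2/(8\sigma)$. Now use $\sigma\ge\Delta_j/\epsilon$ and sum over $N[i]$.

## III. Adversarial Model

The adversary knows the prior, which belongs to a class $\Theta$, and tries to distinguish two values of one tuple.

**Definition 3.** A mechanism $\mathcal A$ is *$\epsilon$-DDP* for $\Theta$ if, for all $P\in\Theta$, all $i,u,v$ and all output events $E$,
$$P(\mathcal A(D)\in E\mid D_i=u)\le e^\epsilon\,P(\mathcal A(D)\in E\mid D_i=v).$$

This is the form of DDP from which DPM is derived [2, Section VI-B]. It is also the Pufferfish [7] requirement for individual tuples studied in [3]. Section VIII discusses adversaries who know other tuples.

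## IV. Inference Attack: Laplace Noise under Pairwise Independence

For $h\ge1$, define a prior $P_h$ on $2h+1$ bits as follows.

- With probability $1/(2h)$, set $D_1=1$ and let the other $2h$ bits be copies of one fair bit.
- Otherwise, set $D_1=0$ and let the other bits be uniform among strings with exactly $h$ ones.

**Theorem 1.** *Let $L=2h+1$ and $Q=\sum_jD_j$. Under $P_h$ the tuples are pairwise independent, so $m=DS^Q=1$. If $Q+Lap(\sigma)$ is $\epsilon$-DDP for $P_h$, then $\sigma\ge(L-3)/(2\epsilon)$.*

*Proof:* Each $D_j$ with $j\ge2$ is fair given either value of $D_1$, so it is independent of $D_1$. Two such bits, coded as $\pm1$, have correlation
$$\frac1{2h}-\Big(1-\frac1{2h}\Big)\frac1{2h-1}=0,$$
so they are independent too.

Given $D_1=0$ we have $Q=h$. Given $D_1=1$ we have $Q\in\{1,2h+1\}$. The two output densities are continuous, and their ratio at $h$ is at least $e^{(h-1)/\sigma}$. ∎

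DPM therefore exceeds its budget on $P_h$ once $L\ge7$. Equation 18 of [2] gives an upper bound on $\rho_{ij}$ that does not vanish for independent pairs. Read literally, it equals $1$ for bits and turns DPM into the baseline. The bound on $\sigma$ in Theorem 1 applies under either reading, and to every other rule for choosing a Laplace scale from the prior.

## V. Mechanism Design for DDP

The attack uses the corner of the Laplace density, which detects a change in spread at first order in $1/\sigma$. A smooth density detects it only at second order.

### A. Independent Groups

We start with the case where an elementary argument suffices. Let $H_\tau(t)=t^2/(2\tau)$ for $|t|\le\tau$, and $H_\tau(t)=|t|-\tau/2$ otherwise. *Huber noise* [8] has density proportional to $e^{-H_\tau(t)/\sigma}$.

**Theorem 2.** *Suppose that the tuples form independent groups. Set $\tau=\Lambda/(2\sqrt\epsilon)$ and $\sigma=m/\epsilon+\tau$. Adding independent Huber noise to each coordinate of an additive query is $\epsilon$-DDP, with error at most*
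$$\frac m\epsilon+\frac{5\Lambda}{8\sqrt\epsilon}.$$

*Proof:* Let $S$ be the contribution of the group containing $i$. Adding the other groups' contributions is independent post-processing, so it suffices to protect $S$.

Fix an output $y$ and put $f(x)=-\sum_kH_\tau(y_k-x_k)/\sigma$. This function is concave. Its gradient has $\ell_\infty$ norm at most $1/\sigma$ and is $1/(\sigma\tau)$-Lipschitz in $\ell_2$. The range of $S$ has $\ell_1$ diameter at most $\Lambda$, so concavity and Hoeffding's lemma give
$$\log\mathbb E_ue^{f(S)}\le f(\mathbb E_uS)+\frac{\Lambda^2}{8\sigma^2}.$$
Averaging $\mathrm{Var}_v\langle s,S\rangle\le\Lambda^2/4$ over sign vectors $s$ gives $\mathbb E_v\|S-\mathbb E_vS\|_2^2\le\Lambda^2/4$. Hence
$$\log\mathbb E_ve^{f(S)}\ge\mathbb E_vf(S)\ge f(\mathbb E_vS)-\frac{\Lambda^2}{8\sigma\tau}.$$
As $\tau\le\sigma$, the privacy loss is at most $m/\sigma+\Lambda^2/(4\sigma\tau)=\epsilon$.

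For one noise coordinate $Z$, integration by parts gives $\mathbb E[ZH_\tau'(Z)]=\sigma$. Since $tH_\tau'(t)\ge|t|-\tau/4$, the error is at most $\sigma+\tau/4$. ∎

For the attack prior with $L=101$ and $\epsilon=0.01$, this error is below $732$. Every private Laplace mechanism has error at least $4900$.

### B. The Mean Perturbation Mechanism

When neighborhoods overlap, the contribution of $N[i]$ depends on the remaining tuples, and the preceding proof fails at its first step. We instead compare moment generating functions near the origin, and use noise that removes all other frequencies.

Let $W$ have the density
$$w(t)\ \propto\ \left(\frac{\sin^2t+\sinh^21}{1+t^2}\right)^2 .$$
It can be sampled by rejection from the density proportional to $(1+t^2)^{-2}$.

**Theorem 3 (Main result).** *Let $Q$ be an additive query of any dimension, over tuples with any dependency graph. Set*
$$\tau=\frac{16\Lambda}{\sqrt\epsilon},\qquad\sigma=\frac m\epsilon+8\tau .$$
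*With all noise variables independent and $W_k$ distributed as $W$, the mean perturbation mechanism (MPM)*
$$\mathcal A(D)_k=Q(D)_k+Lap(\sigma)+11\tau W_k,\qquad k=1,\dots,d,$$
*is $\epsilon$-DDP. Its error is at most*
$$\frac m\epsilon+\frac{440\,\Lambda}{\sqrt\epsilon}.$$

We use three lemmas, whose proofs are in the appendix. Fix $P,i,u,v$. For $z\in\mathbb C^d$, put $M_u(z)=\mathbb E_ue^{\langle z,Q\rangle}$, where $\langle z,x\rangle=\sum_kz_kx_k$. Let $\mathbb B_\lambda=\{z:\|z\|_\infty\le\lambda\}$. "Analytic on $\mathbb B_\lambda$" means analytic on a neighborhood of it.

**Lemma 1.** *For $\lambda=1/(8\Lambda)$, neither $M_u$ nor $M_v$ vanishes on $\mathbb B_\lambda$. There, $M_u/M_v=e^g$ for an analytic $g$ with $g(0)=0$ and $|g|\le1$.*

**Lemma 2.** *We have $\mathbb EW^2\le3$. The density $w_\tau$ of $11\tau W$ satisfies $|w_\tau^{(l)}|\le\tau^{-l}w_\tau$ for all $l\ge0$, and its Fourier transform vanishes outside $[-1/\tau,1/\tau]$.*

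For a power series $r(z)=\sum_\gamma c_\gamma z^\gamma$ and a complex array $t=(t_{k,l})_{1\le k\le d,\,l\ge0}$ with $t_{k,0}=1$, define
$$r[t]=\sum_\gamma c_\gamma\prod_{k=1}^dt_{k,\gamma_k}.$$
The next lemma is the reason that the dimension does not enter our bound.

**Lemma 3.** *Let $\lambda>0$ and let $r$ be analytic on $\mathbb B_\lambda$. If $\sum_{l\ge1}|t_{k,l}|\lambda^{-l}\le1/2$ for every $k$, then $r[t]$ converges absolutely and $|r[t]|\le\max_{\mathbb B_\lambda}|r|$.*

*Proof of Theorem 3:* The error is at most $\sigma+11\sqrt3\,\tau\le m/\epsilon+440\Lambda/\sqrt\epsilon$. For privacy, put $\lambda=1/(8\Lambda)$ and $r=M_u/M_v=\sum_\gamma c_\gamma z^\gamma$. Note that $\lambda\tau\ge2$ and $\sigma\ge8\tau$.

*Step 1: derivatives of the noise.* One noise coordinate has density $\varphi$, the convolution of $w_\tau$ with the Laplace density. Placing one derivative on the Laplace factor and the rest on $w_\tau$ gives
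$$|\varphi^{(l)}|\le\frac{\varphi}{\sigma\tau^{l-1}}\qquad(l\ge1). \tag{2}$$
The Fourier transform of $\varphi$ also vanishes outside $[-1/\tau,1/\tau]$.

*Step 2: an identity for the output density.* Fix $y$ and put $F(x)=\prod_k\varphi(y_k-x_k)$. The output density given $D_i=u$ is $p_u(y)=\mathbb E_uF(Q)$.

By Fourier inversion, $F(x)=\int e^{\mathrm i\langle\omega,x\rangle}\Psi(\omega)\,d\omega$, where $\Psi$ is bounded and supported on $\|\omega\|_\infty\le1/\tau\le\lambda/2$. The series for $r(\mathrm i\omega)$ converges absolutely and uniformly there. Therefore
$$p_u(y)=\int r(\mathrm i\omega)M_v(\mathrm i\omega)\Psi(\omega)\,d\omega=\sum_\gamma c_\gamma\,\mathbb E_v\,\partial^\gamma F(Q)=\mathbb E_v\big[F(Q)\,r[t(Q)]\big], \tag{3}$$
where
$$t_{k,l}(x)=(-1)^l\,\frac{\varphi^{(l)}(y_k-x_k)}{\varphi(y_k-x_k)}.$$
Since $F>0$ and $p_v(y)=\mathbb E_vF(Q)$, it suffices to show that $|r[t(x)]|\le1+\epsilon$ for every $x$.

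*Step 3: isolating the mean.* Fix $t=t(x)$. For $s\in\mathbb C$, form $t^{(s)}$ by multiplying each $t_{k,1}$ by $s$ and each $t_{k,l}$ with $l\ge2$ by $s^2$. Put $s_0=\frac25\lambda\sqrt{\sigma\tau}$, which is at least $9/4$. For $|s|\le s_0$, (2) gives
$$\sum_{l\ge1}|t^{(s)}_{k,l}|\lambda^{-l}\le\frac{s_0}{\sigma\lambda}+\frac{2s_0^2}{\sigma\tau\lambda^2}\le\frac{2}{5\sqrt8}+\frac8{25}<\frac12 .$$
Thus $G(s)=r[t^{(s)}]$ is a polynomial of degree at most $2d$, and Lemmas 1 and 3 give $|G(s)|\le e$ for $|s|\le s_0$.

Its constant term is $1$. Its linear coefficient is $\sum_k\partial_kr(0)\,t_{k,1}$, which has modulus at most $m/\sigma$ because $\nabla r(0)=\mathbb E_uQ-\mathbb E_vQ$. By Cauchy's estimate, the moduli of the remaining coefficients sum to at most
$$\frac{e}{s_0^2(1-1/s_0)}\le\frac5{s_0^2}=\frac{2000\Lambda^2}{\sigma\tau}\le\frac{8\epsilon\tau}\sigma .$$
Hence $|r[t]|=|G(1)|\le1+(m+8\epsilon\tau)/\sigma=1+\epsilon$. ∎

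### C. Composition

Pufferfish guarantees do not compose in general [7], [9]. The absence of $d$ from Theorem 3 gives a composition rule for MPM.

**Corollary 1.** *Let $Q_1,\dots,Q_T$ be additive queries of fixed dimensions, each chosen as a function of the earlier answers. Suppose that every possible $Q_t$ has sensitivities at most $m^{(t)}$ and $\Lambda^{(t)}$. Answer each with fresh MPM noise calibrated to $m=\sum_tm^{(t)}$ and $\Lambda=\sum_t\Lambda^{(t)}$. Then the whole transcript is $\epsilon$-DDP.*

*Proof:* A transcript $y$ determines the queries. Their concatenation is additive, with sensitivities at most $m$ and $\Lambda$. For every database, the transcript density at $y$ equals the density at $y$ of MPM applied to this concatenation. The proof of Theorem 3 bounds the resulting ratio pointwise. ∎

### D. Knowledge Beyond Pairs

Let $g_l$ be the homogeneous part of degree $l$ of the function $g$ in Lemma 1. Let $m_l$ be the supremum of $|g_l(z)|$ over $z\in\mathbb B_1$ and all $P,i,u,v$. Then $m_1$ is the mean sensitivity. In general, $m_l$ measures the shift in the $l$-th cumulant, and it is determined by the joint distributions of $l+1$ tuples. Cauchy's estimate gives $m_l\le(8\Lambda)^l$.

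**Theorem 4.** *Let $R=\max\{8\Lambda,\ \sup_{l\ge1}(m_l/\epsilon)^{1/l}\}$, or any larger number. Adding independent noise $66RW_k$ to each coordinate of an additive query is $\epsilon$-DDP, with error at most $115R$.*

*Proof:* On $\mathbb B_{1/(2R)}$ we have $|g|\le\sum_{l\ge1}\epsilon2^{-l}=\epsilon$. Apply (3) with $\varphi=w_\tau$ and $\tau=6R$. Lemma 2 gives $\sum_{l\ge1}|t_{k,l}|(2R)^l\le\sum_{l\ge1}3^{-l}=1/2$. Lemma 3 then gives $|r[t]|\le e^\epsilon$. The error is at most $66\sqrt3R$. ∎

A publisher who knows the distributions of $K$ tuples at a time can compute the terms with $l<K$ and bound the others by $8\Lambda\epsilon^{-1/K}$.

## VI. Optimality of the Utility Guarantees

The lower bounds in this section cover all mechanisms, including those that do not add noise.

### A. Individual Priors

Let $P$ be a prior on $\ell$ bits. Let $\Theta_n(P)$ consist of the priors on $n$ bits that place a sample from $P$ at any $\ell$ ordered positions and fix the other bits arbitrarily. This models an adversary who knows everything outside one group, and a publisher who does not know which group that is.

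Let $\alpha(P,\epsilon)$ be the supremum over $n$ of the infimum error of an $\epsilon$-DDP count for $\Theta_n(P)$. Write $S$ for the sum of the $\ell$ bits, and put $\chi_u(\omega)=\mathbb E_ue^{\mathrm i\omega S}$.

**Lemma 4.** *For $\alpha=\alpha(P,\epsilon)$, all $i,u,v$ and all real $\omega$,*
$$|\mathbb E_uS-\mathbb E_vS|\le(e^\epsilon-1)(\alpha+\ell/2), \tag{4}$$
$$|\chi_u(\omega)-\chi_v(\omega)|\,(1-|\omega|\alpha)\le\epsilon. \tag{5}$$

The proof is in the appendix.

**Theorem 5.** *For every prior $P$ on $\ell$ bits whose count has mean sensitivity $m$,*
$$\frac m\epsilon-\ell\ \le\ \alpha(P,\epsilon)\ \le\ \frac m\epsilon+\frac{5\ell}{8\sqrt\epsilon}.$$
*Moreover, the least $R$ allowed in Theorem 4, with $\Lambda=\ell$, satisfies*
$$R\le34K\big(\alpha(P,\epsilon)+8\ell\,\epsilon^{-1/K}\big)\quad\text{for every integer }K\ge1 .$$

*Proof:* The upper bound on $\alpha$ is Theorem 2. The lower bound follows from (4), since $1/(e^\epsilon-1)\ge1/\epsilon-1/2$ and $m\le\ell$.

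For the last claim, put $1/\omega_0=\max\{2\alpha,16\ell\epsilon^{-1/K}\}$ and let $|\omega|\le\omega_0$. Then $|\chi_v(\omega)|\ge1-\ell|\omega|\ge1/2$, so (5) gives $|e^{g(\mathrm i\omega)}-1|\le4\epsilon$. Since $|g|\le1$, we have $|e^g-1|\ge(3-e)|g|\ge|g|/4$. Thus $|g(\mathrm i\omega)|\le16\epsilon$.

The terms of degree at least $K$ contribute at most $\sum_{l\ge K}(8\ell\omega_0)^l\le\epsilon$. The remaining polynomial is therefore bounded by $17\epsilon$ on $[-\omega_0,\omega_0]$.

We use a consequence of V. Markov's coefficient inequality [10]: a polynomial $p$ of degree at most $K$ with $|p|\le1$ on $[-1,1]$ satisfies $|p^{(l)}(0)|\le K^l$. (For complex coefficients, rotate and take real parts.) It gives $(m_l/\epsilon)^{1/l}\le17K/\omega_0$ for $l<K$. All other terms defining $R$ are at most $8\ell\epsilon^{-1/K}\le1/\omega_0$. So $R\le17K/\omega_0$, which proves the claim. ∎

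In particular, $\epsilon\,\alpha(P,\epsilon)\to m$ as $\epsilon\to0$. No quantity smaller than the mean sensitivity can replace it in Theorem 3.

### B. The Minimax Error

Define $\alpha^*(L,m,\epsilon)$ in the same way, using the class of all priors on $n$ bits with dependence size at most $L$ and mean sensitivity at most $m$.

**Theorem 6.** *For integers $1\le m\le L$ with $L\ge3$, and for $\epsilon\le1/2$,*
$$\max\Big\{\frac m{2\epsilon},\ \frac L{18\sqrt\epsilon}\Big\}\ \le\ \alpha^*(L,m,\epsilon)\ \le\ \frac m\epsilon+\frac{440L}{\sqrt\epsilon}.$$

*Proof:* The upper bound is Theorem 3. Theorem 5, applied to $m$ copies of one fair bit, gives $\alpha^*\ge m/\epsilon-m\ge m/(2\epsilon)$.

Next take $P_h$ with $h=\lfloor(L-1)/2\rfloor\ge L/4$, and take $i=1$. Here
$$|\chi_1(\omega)-\chi_0(\omega)|=|e^{\mathrm i\omega}\cos(\omega h)-1|\ge1-|\cos\omega h|.$$
Choose $\omega h=\frac\pi2\sqrt{2\epsilon}$. Since $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$, the difference is at least $2\epsilon$. By (5),
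$$\alpha^*\ge\frac1{2\omega}=\frac h{\pi\sqrt{2\epsilon}}\ge\frac L{18\sqrt\epsilon}.\qquad∎$$

The two priors in this proof have $DS^Q=m$ and $DS^Q=1$. The lower bound therefore also holds when the class is defined through the coefficients of [2].

### C. General Queries

**Theorem 7.** *For $L\ge3$ and each $\epsilon$, there are a query with $\Delta Q=1$ and a class of pairwise independent priors of dependence size at most $L$ for which every $\epsilon$-DDP mechanism has error at least $L/(32\epsilon)$.*

*Proof:* Take $h$ as above and $B=\lfloor1/\epsilon\rfloor$ blocks of $2h+1$ bits. Each block contributes $|D_2+\dots+D_{2h+1}-h|$ to $Q$. On the support of $P_h$, this contribution equals $hD_1$. The class consists of the priors in which one block follows $P_h$ and the others are fixed.

Let $\nu_u$ be the output distribution when all blocks are drawn independently from $P_h(\cdot\mid D_1=u)$. Switching one block at a time shows that $\nu_0$ and $\nu_1$ are within a factor $e^{B\epsilon}\le e$ of each other. Their total variation distance is thus at most $\tanh(1/2)<1/2$.

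The true answers in the two cases are $0$ and $hB$. The error $\alpha$ therefore satisfies
$$2\alpha\ge\int\big(|y|+|y-hB|\big)\,d\min(\nu_0,\nu_1)\ge hB/2.$$
Finally, $hB\ge L/(8\epsilon)$. ∎

## VII. Related Work

Kifer and Machanavajjhala [7] introduced the Pufferfish framework. Song, Wang and Chaudhuri [3] gave the Wasserstein and Markov quilt mechanisms. Ding [4] and Yang et al. [5] lowered the Laplace scale by averaging over a transport plan. Theorem 1 limits all of these on priors of dependence size $L$. It also limits conversions that must hold for every differentially private mechanism, such as those of Ghosh and Kleinberg [11], since these must cover the Laplace mechanism.

The closest earlier mechanism is the expected value mechanism of Chen and Ohrimenko [6], which builds on Zhang, Ohrimenko and Cummings [12]. The idea of calibrating to conditional means is theirs. The pure guarantee in [6] assumes that the conditional distributions are translates. Departures from this assumption are paid for with extra privacy loss, or with Laplace noise scaled to an $\infty$-Wasserstein distance. Yang et al. [13] treat unequal means and variances for Gaussian-based priors under Rényi privacy. Grining and Klonowski [14] study sums of locally dependent data, using the randomness of the data in place of noise. Theorem 3 assumes no translation structure, Gaussian shape or minimum variance.

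Several of our tools are classical. Lemma 1 is a conditional form of the polymer expansion of Kotecký and Preiss [15], proved by an induction in the style of Dobrushin [16]. Related cumulant bounds for dependency graphs appear in [17], [18]. Compactly supported characteristic functions have been used for secrecy in [19]. Lemma 3 uses the standard construction of a positive density on the circle with prescribed small Fourier coefficients. Lemma 4 uses Hunt–Stein averaging. To our knowledge, their combination into a dimension-free privacy bound is new, as are the resulting optimal rates.

## VIII. Discussions and Limitations

- **Size of the gain.** The worst-case gain grows as $\epsilon$ decreases. Theorem 6 shows that only a constant factor is available at constant $\epsilon$. Theorem 2 has small constants, but the constant $440$ in Theorem 3 is unoptimized and too large for ordinary budgets.
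- **Tails.** MPM noise has finite variance but polynomial tails. The noise of Theorem 2 has exponential tails.
- **Known tuples.** If MPM is run with $m\ge\Delta Q$, then (2) makes it $\epsilon$-differentially private as well. This covers an adversary who knows all other tuples. For independent groups, partial knowledge is covered by including the conditioned priors in $\Theta$ when computing $m$. For overlapping neighborhoods, conditioning can enlarge the dependency graph, and $\Lambda$ must then be recomputed.
- **Scope of optimality.** The lower bounds concern classes of priors, as defined in Section VI. For a single known prior with large variance, less noise may suffice.

## IX. Conclusion

Pairwise coefficients cannot safely calibrate Laplace noise as proposed in [2]. For additive queries they can calibrate smoother noise, with error $m/\epsilon+O(L\Delta Q/\sqrt\epsilon)$ in every dimension. The leading constant is exact, the order of the bound is minimax optimal, and no such bound holds for all queries.

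## Appendix

### A. Proof of Lemma 1

Subtracting a constant from $q_j$ changes neither the zeros of $M_u,M_v$ nor their ratio. We may therefore assume that $\|q_j(\cdot)\|_1\le\Delta_j$. Put $x_j=\Delta_j/\Lambda$, so that $\sum_{j\in N[i]}x_j\le1$ for every $i$.

Fix $z\in\mathbb B_\lambda$ and define
$$f_j=e^{\langle z,q_j(D_j)\rangle}-1,\qquad Z(U)=\mathbb E\prod_{j\in U}(1+f_j).$$
Then $|f_j|\le e^{x_j/8}-1\le x_j/7$.

*Connected sets.* For $i\notin U$, let $\mathcal C(i,U)$ be the family of connected vertex sets $C$ with $i\in C\subseteq U\cup\{i\}$. We claim that
$$\Gamma(i,U):=\sum_{C\in\mathcal C(i,U)}\ \prod_{j\in C\setminus\{i\}}\frac{3x_j}{14}\le\frac43. \tag{6}$$
Each component of $C\setminus\{i\}$ contains a neighbor of $i$. Assign it to the least such neighbor. Induction on $|U|$ then gives
$$\Gamma(i,U)\le\prod_{j\in N[i]\cap U}\Big(1+\frac{3x_j}{14}\,\Gamma(j,U\setminus\{j\})\Big)\le e^{2/7}<\frac43 .$$

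*Nonvanishing.* We have $Z(\emptyset)=1$. We prove by induction on $|U|$ that
$$|Z(U\cup\{i\})|\ge(2/3)^{x_i}|Z(U)|\qquad\text{for all }i\notin U. \tag{7}$$
Assume this for smaller sets. Then for $V'\subseteq V\subseteq U$ we have $Z(V)\ne0$ and
$$|Z(V')/Z(V)|\le(3/2)^{\sum_{j\in V\setminus V'}x_j}. \tag{8}$$

Expand $\prod_{j\in U}(1+f_j)$ over subsets $J\subseteq U$, and group the terms by the component $C$ of $i$ in $J\cup\{i\}$. Write $N[C]=\bigcup_{j\in C}N[j]$. The rest of $J$ is an arbitrary subset of $U\setminus N[C]$, whose tuples are jointly independent of $D_C$. Hence
$$\mathbb E_u\prod_{j\in U}(1+f_j)=\sum_{C\in\mathcal C(i,U)}\mathbb E_u\Big[\prod_{j\in C\setminus\{i\}}f_j\Big]\,Z(U\setminus N[C]).$$

The term $C=\{i\}$ equals $Z(U\setminus N[i])$. The $x_j$ sum to at most $|C|-1$ over $N[C]\setminus N[i]$, so (8) gives
$$|Z(U\setminus N[C])|\le(3/2)^{|C|-1}|Z(U\setminus N[i])|.$$
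Together with (6), this shows that
$$\mathbb E_u\prod_{j\in U}(1+f_j)=Z(U\setminus N[i])\,(1+\vartheta_u),\qquad|\vartheta_u|\le\frac13. \tag{9}$$

Multiply (9) by the value of $f_i$ at $u$, average over $u$, and apply (8) again:
$$|Z(U\cup\{i\})-Z(U)|\le\frac{x_i}7\cdot\frac43\cdot\frac32\,|Z(U)|=\frac{2x_i}7\,|Z(U)|.$$
Since $1-2x/7\ge1-x/3\ge(2/3)^x$ on $[0,1]$, this proves (7).

*The ratio.* Take $U$ to be all vertices except $i$. By (9),
$$M_u(z)=e^{\langle z,q_i(u)\rangle}Z(U\setminus N[i])\,(1+\vartheta_u(z))\ne0 .$$
The function $\vartheta_u$ is analytic on $\mathbb B_\lambda$, because $Z(U\setminus N[i])$ has no zero there, and $\vartheta_u(0)=0$. The same holds for $v$. With principal logarithms, put
$$g=\langle z,q_i(u)-q_i(v)\rangle+\log(1+\vartheta_u)-\log(1+\vartheta_v).$$
Then $e^g=M_u/M_v$ and $|g|\le1/8+2\log(3/2)<1$. ∎

### B. Proof of Lemma 2

Put
$$a(t)=\frac{\sin(t+\mathrm i)}{t+\mathrm i}=\frac12\int_{-1}^1e^{\mathrm i\omega(t+\mathrm i)}\,d\omega .$$
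Since $|\sin(t+\mathrm i)|^2=\sin^2t+\sinh^21$, the density $w$ is proportional to $a^2\bar a^2$. Its Fourier transform therefore vanishes outside $[-4,4]$.

For $l\ge1$, differentiating under the integral and integrating by parts once gives
$$|a^{(l)}(t)|\le\frac1{2|t+\mathrm i|}\Big(2\cosh1+\int_0^1l\omega^{l-1}\,2\cosh\omega\,d\omega\Big)\le\frac{2\cosh1}{|t+\mathrm i|}\le2\coth(1)\,|a(t)| .$$
Leibniz's rule for four factors yields $|w^{(l)}|\le(8\coth1)^lw\le11^lw$. Rescaling by $11\tau$ proves both claims about $w_\tau$.

Finally, $(\sin^2t+\sinh^21)^2$ lies between $\sinh^41$ and $\cosh^41$, and
$$\int\frac{t^2\,dt}{(1+t^2)^2}=\int\frac{dt}{(1+t^2)^2}=\frac\pi2.$$
Hence $\mathbb EW^2\le\coth^41<3$. ∎

### C. Proof of Lemma 3

Cauchy's estimate gives $|c_\gamma|\le\lambda^{-|\gamma|}\max_{\mathbb B_\lambda}|r|$, which implies absolute convergence. By hypothesis, the function
$$\frac1{2\pi}\Big(1+2\,\mathrm{Re}\sum_{l\ge1}t_{k,l}\lambda^{-l}e^{-\mathrm il\theta}\Big)$$
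is a probability density on $[0,2\pi]$ for each $k$. Draw independent angles $\theta_k$ from these densities and put $\xi_k=\lambda e^{\mathrm i\theta_k}$. Then $\mathbb E\xi_k^l=t_{k,l}$ for all $l\ge0$.

Since $r$ is analytic on a neighborhood of $\mathbb B_\lambda$, its series converges uniformly on $\mathbb B_\lambda$. Thus $r[t]=\mathbb E\,r(\xi_1,\dots,\xi_d)$, and the bound follows. ∎

### D. Proof of Lemma 4

Fix $\alpha'>\alpha(P,\epsilon)$. For each $n\ge\ell$, choose an $\epsilon$-DDP mechanism $\mathcal A$ for $\Theta_n(P)$ with error at most $\alpha'$. Let $\mathcal B(s)$ be its output on a uniformly random database with $s$ ones. Let $T$ be uniform on $\{0,\dots,n-\ell\}$ and independent of the sample from $P$. Put $Y=\mathcal B(S+T)-T$.

Place the sample at uniformly random ordered positions, and place $T$ ones uniformly among the other positions. Given the sample and $T$, the database is uniform among those with $S+T$ ones. Each placement is a prior in $\Theta_n(P)$.

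Averaging the DDP inequality over placements and over $T$ shows that the conditional laws $\nu_u,\nu_v$ of $Y$ are within a factor $e^\epsilon$ of each other. Consequently, as measures,
$$|\nu_u-\nu_v|\le(e^\epsilon-1)\nu_v,\qquad|\nu_u-\nu_v|\le\tanh(\epsilon/2)(\nu_u+\nu_v). \tag{10}$$

Put $Z_s=\mathcal B(s+T)-(s+T)$, so that $Y=S+Z_S$ and $\mathbb E|Z_s|\le\alpha'$. For $0\le s\le\ell$, the laws of $s+T$ and $T$ have total variation distance at most $\ell/(n-\ell+1)$. As $n\to\infty$, it follows that
$$\mathbb E_uY=\mathbb E_uS+\mathbb EZ_0+o(1),\qquad\mathbb E_ue^{\mathrm i\omega Y}=\chi_u(\omega)\,\mathbb Ee^{\mathrm i\omega Z_0}+o(1),$$
and likewise for $v$.

The first inequality in (10) gives
$$|\mathbb E_uY-\mathbb E_vY|\le(e^\epsilon-1)\,\mathbb E_v|Y-\ell/2|\le(e^\epsilon-1)(\alpha'+\ell/2).$$
The second gives
$$|\mathbb E_ue^{\mathrm i\omega Y}-\mathbb E_ve^{\mathrm i\omega Y}|\le2\tanh(\epsilon/2)\le\epsilon.$$
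Also $|\mathbb Ee^{\mathrm i\omega Z_0}|\ge1-|\omega|\alpha'$. Letting $n\to\infty$ and then $\alpha'\downarrow\alpha(P,\epsilon)$ proves (4) and (5). ∎
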